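# A SHORT CONVERGENCE PROOF FOR THE TWO-BLOCK GAUSS–SEIDEL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grippo and Sciandrone proved that, for a continuously differentiable function on $R^n$, every limit point of the two-block Gauss–Seidel method is stationary, provided only that the subproblems have solutions. We derive this theorem from a single inequality: after the first iteration, a sweep over the two blocks does at least as well as any step along the negative gradient. The same inequality gives their result that the gradients tend to zero when the function is bounded below and its gradient is uniformly continuous. A separate short argument proves their theorem for any number of blocks, in which the function is pseudoconvex and the initial level set is compact.

*Keywords:* Unconstrained optimization; block-coordinate methods; nonlinear Gauss–Seidel method; steepest descent

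## 1 INTRODUCTION

We study the unconstrained minimization of a continuously differentiable function $f:R^n\to R$ by the *Gauss–Seidel method*, which splits the variables into blocks and minimizes $f$ over each block in turn.

With three blocks, the method can have limit points that are not stationary, as Powell showed [10]. Grippo and Sciandrone [5, Theorem 6.3] proved that this cannot happen with two blocks, even if $f$ is nonconvex and the subproblems have several solutions. They also obtained a version for unbounded level sets [5, Theorem 6.4]. Their proofs compare each block minimization with an Armijo-type line search and then apply a convergence theory for parallel connections of mappings. Extensions to convex constraints and to certain nondifferentiable functions are given in [6] and [12], respectively.

The shortest proof of the limit-point assertion known to us compares the iterates with an arbitrary trial point in each block and passes to the limit block by block. This is the argument for the *maximum block improvement* method of Chen, He, Li and Zhang [3], in the form given by Razaviyayn, Hong and Luo [11]. It applies because, after the first iteration, the two-block Gauss–Seidel method is a special case of that method.

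Here we use one comparison only, along the ray of steepest descent:

$$f(x^{k+1})\le f(x^k-t\nabla f(x^k))\qquad\text{for all } t\ge0,\ k\ge1 .$$

Once this inequality is written down, the blocks play no further role. Setting $t=0$ gives monotonicity, one passage to the limit gives stationarity, and the mean value theorem settles the case of unbounded level sets.

The ingredients have earlier sources. The proof in [5] already uses the fact that the second partial gradient vanishes at the iterates. Comparison of a block minimization with a gradient step underlies the rate estimates in [1,2,7], where Lipschitz conditions on the gradient are assumed. The reasoning in Section 3 is that of the classical theory of steepest descent [4,9]. Our contribution is the arrangement: leaving $t$ free makes it unnecessary to select a stepsize or to analyze the blocks separately. On the limit-point assertion alone the saving over [3,11] is modest, since that argument is also brief. The larger gain is that one inequality covers both theorems of [5] and their modified method. Remark 2 gives the comparison in detail.

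Section 2 fixes the notation. Section 3 draws the consequences of the inequality, and Section 4 applies them to the Gauss–Seidel method. There we also give a short proof of the pseudoconvex theorem [5, Theorem 6.1]. No result from the references is used in the proofs.

## 2 NOTATION

Throughout, $f:R^n\to R$ is continuously differentiable and $\|\cdot\|$ is the Euclidean norm. A vector is written in blocks as $x=(x_1,\dots,x_m)$, with $x_i\in R^{n_i}$, and $\nabla_i f$ is the corresponding block of $\nabla f$. For a starting point $x^0$ we put

$$\mathcal L:=\{x\in R^n: f(x)\le f(x^0)\}.$$

The function $f$ is *pseudoconvex* if

$$\nabla f(x)^{\mathrm T}(y-x)\ge0\quad\text{implies}\quad f(y)\ge f(x).$$

In particular, a stationary point of a pseudoconvex function is a global minimizer.

The continuity hypothesis of [5, Theorem 6.4] is that $\|\nabla f(u^k)-\nabla f(w^k)\|\to0$ whenever $\|u^k-w^k\|\to0$. This is the sequential form of uniform continuity of $\nabla f$ on $R^n$, and we refer to it by that name.

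## 3 CONVERGENCE CONDITIONS

In this section $\{x^k\}$ is any sequence in $R^n$ with the following property.

**Condition 1** For all $k\ge1$ and all $t\ge0$,

$$f(x^{k+1})\le f(x^k-t\nabla f(x^k)). \tag{1}$$

The choice $t=0$ shows that the values $f(x^k)$, $k\ge1$, are nonincreasing.

**PROPOSITION 3.1** *Under Condition 1, every limit point $\bar x$ of $\{x^k\}$ is a stationary point of $f$.*

*Proof* By monotonicity and continuity, $f(\bar x)\le f(x^{k+1})$ for all $k\ge1$. Hence, taking limits in (1) along a subsequence $x^k\to\bar x$, we get

$$f(\bar x)\le f(\bar x-t\nabla f(\bar x))\qquad\text{for all }t\ge0 .$$

The derivative of the right-hand side at $t=0$, which is $-\|\nabla f(\bar x)\|^2$, must therefore be nonnegative. ∎

The next proposition does not require a limit point.

**PROPOSITION 3.2** *Under Condition 1, if $f$ is bounded below and $\nabla f$ is uniformly continuous on $R^n$, then $\nabla f(x^k)\to0$.*

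*Proof* Given $\varepsilon>0$, choose $\delta>0$ such that $\|\nabla f(y)-\nabla f(x)\|\le\varepsilon$ whenever $\|y-x\|\le\delta$. Let $k\ge1$ be such that $g:=\nabla f(x^k)\ne0$, and take $t=\delta/\|g\|$. By (1) and the mean value theorem, there is a point $y$ with $\|y-x^k\|\le\delta$ such that

$$f(x^k)-f(x^{k+1})\ \ge\ t\,\nabla f(y)^{\mathrm T}g\ \ge\ \delta\,(\|\nabla f(x^k)\|-\varepsilon).$$

The left-hand side tends to zero, because the values are nonincreasing and bounded below. Thus $\limsup_k\|\nabla f(x^k)\|\le\varepsilon$ for every $\varepsilon>0$. ∎

## 4 CONVERGENCE OF THE GAUSS–SEIDEL METHOD

The method is as follows. When a subproblem has several solutions, any of them may be taken.

**GS Method**

**Data.** A point $x^0\in R^n$.

**Step 0.** Put $k=0$.

**Step 1.** For $i=1,\dots,m$, in this order, choose

$$x_i^{k+1}\in\arg\min_{\xi\in R^{n_i}} f(x_1^{k+1},\dots,x_{i-1}^{k+1},\xi,x_{i+1}^k,\dots,x_m^k).$$

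**Step 2.** Increase $k$ by one and return to Step 1.

No block update increases $f$, so all the points generated lie in $\mathcal L$.

### 4.1 Two Blocks

Assertions (i)–(iii) below are Theorem 6.3 of [5], and assertion (iv) is Theorem 6.4.

**THEOREM 4.1** *Let $m=2$ and assume that the subproblems in Step 1 have solutions, so that the GS method produces an infinite sequence $\{x^k\}$. Then:*

(i) *every limit point of $\{x^k\}$ is a stationary point of $f$;*

(ii) *if $\mathcal L$ is compact, then $\nabla f(x^k)\to0$ and $\{x^k\}$ has a stationary limit point;*

(iii) *if $f$ is pseudoconvex, every limit point of $\{x^k\}$ is a global minimizer;*

(iv) *if $f$ is bounded below and $\nabla f$ is uniformly continuous on $R^n$, then $\nabla f(x^k)\to0$.*

*Proof* For $k\ge1$ the vector $x_2^k$ minimizes $f(x_1^k,\cdot)$, so $\nabla_2f(x^k)=0$. Hence $x^k-t\nabla f(x^k)$ has second block $x_2^k$, and is a competitor in the minimization that defines $x_1^{k+1}$. Therefore

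$$f(x^{k+1})\le f(x_1^{k+1},x_2^k)\le f(x^k-t\nabla f(x^k)), \tag{2}$$

which is Condition 1. Propositions 3.1 and 3.2 give (i) and (iv), and (iii) follows from (i).

If $\mathcal L$ is compact, every subsequence of $\{x^k\}$ has a limit point, and $\nabla f$ vanishes there by (i). So no subsequence has gradients bounded away from zero, which proves (ii). ∎

*Remark 1* The minimization over $x_2$ enters the proof only through

$$f(x^{k+1})\le f(x_1^{k+1},x_2^k)\qquad\text{and}\qquad\nabla_2f(x^{k+1})=0 .$$

These are the requirements of the Modified 2Block GS method of [5], so the same proof covers that method. Likewise, the minimization over $x_1$ may be replaced by an exact line search along $-\nabla_1f(x^k)$, whenever that search has a solution.

*Remark 2* For comparison, the argument of [3,11], specialized to two blocks, rests on three facts, valid for $k\ge1$ and all $u\in R^{n_1}$, $v\in R^{n_2}$:

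$$f(x^{k+1})\le f(x^k),\qquad f(x^{k+1})\le f(u,x_2^k),\qquad f(x^k)\le f(x_1^k,v).$$

One passes to the limit in the second and third, and then differentiates in each block. Inequality (1), with its one scalar parameter, replaces all three, and only one limit is taken.

As it stands, the blockwise argument needs a limit point and global minimization in both blocks. It therefore does not give (iv) or the variants in Remark 1. On the other hand, it shows that limit points are minimizers in each block separately, a conclusion that is not part of Theorem 4.1 and does not follow from (1).

### 4.2 An Arbitrary Number of Blocks

For $m\ge3$, the gradient at $x^k$ need not be confined to one block, and (2) is no longer available. Powell's example [10] shows that some additional hypothesis is needed.

The following result is Theorem 6.1 of [5], which extends a theorem of Zadeh [13] for scalar blocks. The proof in [5] transports each partial gradient separately along a limiting sweep. Instead, we show that the whole sweep stays in one hyperplane. The idea is related to Mangasarian's observation that the gradient of a differentiable convex function is constant on the solution set of a convex program [8].

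**THEOREM 4.2** *Let $m$ be arbitrary, let $f$ be pseudoconvex, and let $\mathcal L$ be compact. Then every limit point $\bar x$ of the sequence produced by the GS method is a global minimizer of $f$.*

*Proof* The subproblems have solutions because $\mathcal L$ is compact. For $i=1,\dots,m+1$, put

$$z(k,i):=(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i^k,\dots,x_m^k),$$

so that $z(k,1)=x^k$ and $z(k,m+1)=x^{k+1}$. By compactness there is a subsequence along which $z(k,i)\to z^i$ for every $i$, with $z^{m+1}=\bar x$. Since no update increases $f$, all the limits $z^i$ have the value $f(\bar x)$. Moreover, for $i=1,\dots,m$, Step 1 and continuity show that $\nabla_if(z^{i+1})=0$ and that $z^i$, $z^{i+1}$ differ at most in block $i$.

Suppose that $\bar x$ is not a global minimizer. Then neither is any $z^i$, so by pseudoconvexity none of these points is stationary. Let

$$g:=\nabla f(\bar x)\ne0,\qquad H:=\{y\in R^n: g^{\mathrm T}(y-\bar x)=0\}.$$

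Pseudoconvexity gives $f\ge f(\bar x)$ on $H$.

If $z^{i+1}\in H$, then $z^{i+1}$ minimizes $f$ on $H$. Hence $\nabla f(z^{i+1})=\lambda g$ for some $\lambda$, and $\lambda\ne0$ because $z^{i+1}$ is not stationary. From $\nabla_if(z^{i+1})=0$ we obtain $g_i=0$, and consequently $z^i\in H$.

Starting from $z^{m+1}=\bar x\in H$ and applying this step for $i=m,\dots,1$, we find $g=0$, a contradiction. ∎
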